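# A phase transition for the price of anarchy in atomic congestion games with growing demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the price of anarchy (PoA) of atomic congestion games on a fixed network when the total demand tends to infinity and all individual demands are at most $\upsilon$. The cost functions $\tau_a$ are assumed to be tame (o-minimal) for large loads, which covers all functions built from arithmetic operations, $\exp$ and $\log$. Let $\lambda$ be the largest of the limits of $\log\tau_a(x)/\sqrt x$. We prove that the PoA of coarse correlated equilibria is asymptotically at most $\exp(\upsilon\lambda^2/4)$ for every network and every growth pattern of the demands, and that this constant is best possible. The worst case over networks is thus $1$ for $\lambda=0$, finite and larger than $1$ for $0<\lambda<\infty$, and infinite for $\lambda=\infty$. The same trichotomy holds for mixed and for pure Nash equilibria. If every origin-destination pair keeps a positive share of the demand, the equilibrium notions separate. The exact worst case is then $\exp(\upsilon\lambda^2/8)$ for mixed equilibria, while pure equilibria are asymptotically optimal for all tame subexponential cost functions.

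**Keywords:** atomic congestion games, heavy traffic, price of anarchy, mixed and correlated equilibria, tame cost functions

## 1 Introduction

The price of anarchy (PoA, [12]) compares the worst equilibrium of a game with a social optimum. In congestion games [14] it can be large, but the known worst cases are tuned to particular demands. On a fixed network with *non-atomic* users, the PoA converges to $1$ with growing total demand for polynomial and, more generally, regularly varying cost functions [3, 4, 18].

Wu, Möhring, Ren and Xu [19] asked whether this remains true in *atomic* games, where every user routes an unsplittable demand and may randomize. They proved that it does for pure and mixed Nash equilibria when the cost functions are polynomials and the individual demands are bounded. As a further goal, they named bounds on the PoA under high demand for analytic cost functions.

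For polynomials and bounded individual demands, atomic and non-atomic games have the same limiting PoA. So this case does not show what the indivisibility of users costs in heavy traffic, or whether the equilibrium notion matters. The scaling method of [19] also does not reach faster growing cost functions. For $\tau(x)=e^{x^{1/3}}$, say, the scaled cost $\tau(Tx)/\tau(T)$ tends to $0$ or $\infty$ for all $x\neq1$.

### 1.1 Our contribution

We answer both questions for *tame* cost functions, see Section 2.3. Examples are polynomials, $x^\beta\log(2+x)$, $e^{x^\gamma}$ and $e^{e^x}$, and different arcs may have different types. Some assumption of this kind is needed, since oscillating cost functions that are analytic on $(0,\infty)$ prevent convergence even in non-atomic games [3].

Fix a network with tame cost functions $\tau_a$, let all individual demands be at most $\upsilon$, and put
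$$\lambda:=\max_{a}\ \lim_{x\to\infty}\frac{\log\tau_a(x)}{\sqrt x},\qquad \theta:=\frac{\upsilon\lambda^2}{4}.$$
Our main result is that the PoA of coarse correlated equilibria is at most $e^\theta+o(1)$ as the total demand grows, regardless of how it is divided among the origin-destination (O/D) pairs, see Theorem 3.1. The constant $e^\theta$ cannot be improved.

Call the demands *balanced* if every O/D pair keeps a positive share of the total demand. The table shows the supremum of the limiting PoA over all networks with tame cost functions of the given growth. It follows from Theorems 3.1–3.3 and Remark 3.1.

| Equilibria and demands | $\lambda=0$ | $0<\lambda<\infty$ | $\lambda=\infty$, all $\log\tau_a(x)=o(x)$ |
|---|---|---|---|
| non-atomic, arbitrary | $1$ | $1$ | $1$ |
| pure, balanced | $1$ | $1$ | $1$ |
| pure, arbitrary | $1$ | in $(1,e^{\theta}]$ | $\infty$ |
| mixed, balanced | $1$ | $e^{\theta/2}$ | $\infty$ |
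| mixed, arbitrary | $1$ | in $[e^{\theta/2},e^\theta]$ | $\infty$ |
| correlated or coarse correlated, balanced or arbitrary | $1$ | $e^{\theta}$ | $\infty$ |

So selfish behavior is asymptotically optimal far beyond polynomials, and the guarantee ends exactly at the growth $e^{\sqrt x}$. The lower bound for mixed equilibria holds for every cost function, tame or not.

For mixed equilibria the threshold has a simple explanation. A load $x$ fluctuates by about $\sqrt{\upsilon x}$, and this changes $e^{\lambda\sqrt x}$ by a constant factor. Pure equilibria do not fluctuate, and with balanced demands their threshold is indeed the much faster growth $e^{x}$. With arbitrary demands, however, they also fail at $e^{\sqrt x}$. A small O/D pair can then be locked into paths that harm a much larger one.

For $\lambda=0$ we also determine how fast the individual demands may grow without destroying the convergence, see Theorem 3.4.

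All upper bounds come from one comparison lemma, Lemma 3.1, which uses no limit game. It splits the difference between an equilibrium and an optimum into boundedly many elementary reroutings. It then bounds the social gain of each rerouting by a multiple of its private gain.

### 1.2 Related work

#### 1.2.1 Worst-case bounds on the price of anarchy

For affine cost functions, the worst-case PoA is $4/3$ in non-atomic games [16] and $5/2$ in unweighted atomic games [2]. Roughgarden [15] showed that, in unweighted games with cost functions from a given class, the worst case is the same for pure and for coarse correlated equilibria. The table shows that the corresponding statement fails in heavy traffic with balanced demands. Our Lemma 2.1 is the usual first step of his smoothness argument.

Kannan, Busch and Spirakis [10] report that the pure PoA grows without bound with the number of players for large families of superpolynomial cost functions. By Theorem 3.1, this is impossible for tame cost functions with $\lambda<\infty$ if the resources, their cost functions and the bound on the individual demands are all kept fixed.

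#### 1.2.2 Convergence of the price of anarchy

The analysis of non-atomic games with growing demand began with [3, 4]. It was extended in [18] to arbitrary growth patterns of the demands. The general convergence theorems of these papers rest on regular variation.

The closest work is [19]. For polynomials of equal degree, it gives explicit rates in terms of the total demand $T$ and the maximum individual demand $d_{max}$. For arbitrary polynomials and bounded $d_{max}$, it proves convergence of the mixed PoA, and a rate for the pure PoA under balanced demands. Our theorems contain these convergence statements, but we do not prove rates.

A different limit keeps the total demand bounded and lets the individual demands vanish. Mixed [5] and coarse correlated [11] equilibria then approach non-atomic equilibria, and the non-atomic PoA bounds apply [7]. The growth of the cost functions plays no role in that limit.

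#### 1.2.3 Related techniques

The scale $e^{\sqrt x}$ is known in the theory of heavy tails as the boundary of square-root insensitivity [1, 9]. The fluctuation effect described above is the same phenomenon. The decomposition into elementary vectors is due to Rockafellar [13], and decompositions of this type are standard in proximity results for separable optimization, see, e.g., [8].

### 1.3 Outline of the paper

Section 2 defines the games and the class of cost functions. Section 3 states the results and reduces the main theorem to three lemmas. Section 4 gives a summary. The detailed proofs are in the Appendix.

## 2 Model and Preliminaries

### 2.1 Atomic congestion games

A game $\Gamma$ consists of a *network* $\mathcal N$, given by (G1)–(G2), and of demands (G3).

- **(G1)** $A$ is a finite set of arcs and $\mathcal K$ is a finite set of O/D pairs. Pair $k$ has a finite non-empty set $\mathcal P_k$ of paths, and $\mathcal P$ is the disjoint union of these sets.
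- **(G2)** Arc $a$ has a continuous non-decreasing cost function $\tau_a:[0,\infty)\to[0,\infty)$ with $\tau_a(x)>0$ for $x>0$. We put $c_a(x):=x\tau_a(x)$, which is an increasing bijection of $[0,\infty)$.
- **(G3)** Pair $k$ has finitely many agents $i$ with unsplittable demands $d_{k,i}>0$. We put $d_k:=\sum_id_{k,i}$, $T:=\sum_kd_k$ and $d_{max}:=\max_{k,i} d_{k,i}$.

In the upper bounds, a path may be any non-empty subset of $A$. The lower bounds use directed graphs in which all origin-destination paths are available.

A *non-atomic flow* is a vector $f\in\mathbb R_{\ge0}^{\mathcal P}$ with $\sum_{p\in\mathcal P_k}f_p=d_k$ for all $k$. Its *load* is the vector $x$ with $x_a=\sum_{p\ni a}f_p$, and its total cost is $C(x):=\sum_ac_a(x_a)$. An *atomic profile* assigns one path $p$ to each agent, who then pays $\sum_{a\in p}\tau_a(x_a)$ per unit of demand.

Let $C^*$ and $C^*_{at}$ be the minimum total costs of non-atomic flows and of atomic profiles, respectively. Then $C^*_{at}\ge C^*\ge\min_ac_a(T/|\mathcal P|)$, so $C^*\to\infty$ as $T\to\infty$.

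### 2.2 Equilibria and the price of anarchy

A probability distribution on atomic profiles is a *coarse correlated equilibrium* (CCE) if no agent can lower its expected cost by switching to a fixed path. It is a *correlated equilibrium* if this also holds conditionally on the path drawn for that agent. A *mixed Nash equilibrium* (mixed NE) is a CCE in which the paths are independent, and a *pure NE* is a deterministic one.

For each notion, the PoA is the largest expected total cost of an equilibrium divided by $C^*_{at}$. This defines
$$\rho_{at}(\Gamma)\le\rho_{mix}(\Gamma)\le\rho_{ce}(\Gamma)\le\rho_{cce}(\Gamma)$$
for pure, mixed, correlated and coarse correlated equilibria, with $\rho_{at}:=1$ if there is no pure NE. For each of these PoAs $\rho$, the *limiting PoA* is
$$\bar\rho(\mathcal N,\upsilon):=\lim_{t\to\infty}\ \sup\{\rho(\Gamma):\ \Gamma\text{ is a game on }\mathcal N,\ T\ge t,\ d_{max}\le\upsilon\}.$$
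We define $\bar\rho^{\,bal}(\mathcal N,\upsilon)$ by adding the constraints $d_k\ge\zeta T$ for all $k$, and taking the supremum of the resulting limits over $\zeta>0$. The two quantities coincide if there is only one O/D pair.

**Lemma 2.1.** *Let $X$ be the random load of a CCE, and let $d_{max}\le\upsilon$. Then the load $w$ of every non-atomic flow satisfies $\mathbb E\,C(X)\le\sum_aw_a\,\mathbb E\,\tau_a(X_a+\upsilon)$.*

Indeed, the expected cost per unit of an agent of pair $k$ is at most $\min_{p\in\mathcal P_k}\sum_{a\in p}\mathbb E\,\tau_a(X_a+\upsilon)$. Multiplying by the demands and summing gives the lemma.

Below, we consider sequences of games on a fixed network and suppress the index of the sequence. Constants in asymptotic notation may depend on the network and on the sequence.

### 2.3 Tame cost functions

**Definition 2.1.** The cost functions, and the network, are *tame* if the restrictions of all $\tau_a$ to some half-line $[s_0,\infty)$ are definable in one o-minimal expansion of $(\mathbb R,+,\cdot,\exp)$.

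By Wilkie's theorem [17], this holds whenever the $\tau_a$ are given for large $x$ by formulas in real constants, arithmetic operations, $\exp$, $\log$, $\max$ and $\min$. We need only two standard facts about definable functions on half-lines, see [6].

- **(T1)** They are closed under arithmetic operations, $\exp$, $\log$, $\max$, composition, inversion and differentiation.
- **(T2)** Each of them is eventually twice continuously differentiable, and eventually constant or strictly monotone. So it has a limit in $[-\infty,\infty]$.

If $u,v$ are definable and $v\to\infty$, then $u'/v'$ has a limit, and L'Hôpital's rule gives
$$\lim u'/v'=\lim u/v. \tag{2.1}$$

For large $x$, let $m_a(x):=xc_a'(x)/c_a(x)=1+x\tau_a'(x)/\tau_a(x)\ge1$. This is the ratio of the marginal social cost $c_a'(x)$ to the private cost $\tau_a(x)$. Let $\beta_a,\lambda_a,\alpha_a\in[0,\infty]$ be the limits of $\log\tau_a(x)$ divided by $\log x$, $\sqrt x$ and $x$, respectively. By (2.1),
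$$m_a(x)\to1+\beta_a,\qquad \sqrt x\,\frac{\tau_a'(x)}{\tau_a(x)}\to\frac{\lambda_a}2,\qquad\frac{\tau_a'(x)}{\tau_a(x)}\to\alpha_a. \tag{2.2}$$
We call $\lambda=\max_a\lambda_a$ the *growth rate* of the network. The next lemma is proved in Appendix A.1.

**Lemma 2.2.** *Tame cost functions have the following properties.*

- *a) If $r\to\infty$ and $0\le s\le r$, then $c_a(s)/c_a(r)=(s/r)^{m_a(r)}+o(1)$.*
- *b) If $r,s\to\infty$, $s=O(r)$ and $\tau_b(s)=\Omega(\tau_a(r))$, then $m_b(s)\ge(1-o(1))\,m_a(r)$.*
- *c) If $\lambda_a<\infty$, then $m_a(r)\le(\frac12+o(1))\log c_a(r)$ as $r\to\infty$.*

## 3 Limits of the PoAs in atomic congestion games

### 3.1 An upper bound for arbitrary demands

**Theorem 3.1.** *Let $\mathcal N$ be a tame network with growth rate $\lambda<\infty$, and let $\upsilon>0$. Then*
$$\bar\rho_{cce}(\mathcal N,\upsilon)\le\exp(\upsilon\lambda^2/4).$$
*In particular, if $\log\tau_a(x)=o(\sqrt x)$ for all arcs, then all four PoAs converge to $1$ as $T\to\infty$ with bounded $d_{max}$.*

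The random PoA $C(X)/C_{at}^*$ of [19] is at least $1$. So for $\lambda=0$ it converges to $1$ in mean and in probability for every sequence of CCE.

To prove the theorem, we describe an equilibrium by deterministic prices and effective loads.

**Definition 3.1.** Consider a sequence of games. A *price system* assigns to each game a non-atomic flow $f$ with load $x$, a vector $\xi\ge x$, and prices $\pi\in\mathbb R^A_{\ge0}$, such that $B:=\pi\cdot\xi\to\infty$. We put
$$r_a:=c_a^{-1}(B),\qquad\mu_a:=m_a(r_a),\qquad\pi_p:=\sum_{a\in p}\pi_a,\qquad \Delta:=\max_w\ \pi\cdot(\xi-w),$$
where $w$ ranges over the loads of all non-atomic flows. The system is *admissible* if the following hold for every arc and along every subsequence.

- **(P1)** $\pi_a\le\sup\tau_a$. If $\xi_a=O(1)$, then $\pi_a=O(1)$. If $\xi_a\to\infty$, then $\pi_a\le(1+o(1))\,\tau_a(\xi_a)$.
- **(P2)** If $\pi_a\xi_a=\Omega(B)$, then $\xi_a=O(r_a)$.

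The *gap* $\Delta\ge0$ measures how far the system is from a non-atomic equilibrium. The following lemma converts it into a bound on the total cost. It places no restriction on $\lambda$ and is proved in Appendix A.2.

**Lemma 3.1 (Comparison lemma).** *Consider an admissible price system on a tame network, and non-atomic flows whose loads $y$ satisfy $C(y)\le B$.*

*a) Let $\theta_a\ge0$ be constants with $\theta_a=0$ whenever $\beta_a<\infty$. Then*
$$\sum_a(1+\theta_a)\pi_a\xi_a\le\sum_ae^{\theta_a}c_a(y_a)+(1+o(1))\,\Delta\max_a\mu_a+o(B).$$

*b) Suppose that $\xi=x$ and that all $\alpha_a=0$. Suppose also that every $p\in\mathcal P_k$ satisfies $\pi_p\le\min_{p'\in\mathcal P_k}\pi_{p'}+o(B/T)$ along each subsequence on which $f_p\to\infty$. Then $B\le C(y)+o(B)$.*

**Remark 3.1.** A non-atomic equilibrium is a flow that uses only cheapest paths. With $\xi=x$ and $\pi_a=\tau_a(x_a)$, it gives an admissible system with $\Delta=0$. So its cost is $(1+o(1))C^*$ on every tame network, and the inefficiencies in Section 3.3 are caused by atomicity alone.

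Now consider CCE with random loads $X$, where $T\to\infty$ and $d_{max}\le\upsilon$. Let $f$ be the expected flow, so that $x=\mathbb EX$, and put
$$\pi_a:=\mathbb E\,\tau_a(X_a+\upsilon),\qquad\xi_a:=\frac{\mathbb E\,c_a(X_a+\upsilon)}{\pi_a}. \tag{3.1}$$
The next two lemmas are proved in Appendix A.3.

**Lemma 3.2.** *Let the network be tame with $\lambda<\infty$, and allow $\upsilon$ to vary along the sequence. Then (3.1) is a price system with $B\ge\mathbb E\,C(X)$ and*
$$\Delta\le\sum_a\mathbb E\,[c_a(X_a+\upsilon)-c_a(X_a)]. \tag{3.2}$$
*It is admissible if $\Delta=o(B)$.*

**Lemma 3.3.** *If, in addition, $\upsilon$ is constant and $\theta_a:=\upsilon\lambda_a^2/4$, then $\frac12\Delta\log B\le\sum_a\theta_a\pi_a\xi_a+o(B)$.*

**Proof of Theorem 3.1.** Lemma 3.3 gives $\Delta=o(B)$, so (3.1) is admissible. Lemma 2.2c gives $\mu_a\le(\frac12+o(1))\log B$. Moreover, $\theta_a>0$ implies $\beta_a=\infty$. We may thus apply Lemma 3.1a to the load $y$ of a non-atomic optimum. With Lemma 3.3, this yields
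$$B+\sum_a\theta_a\pi_a\xi_a\le\sum_ae^{\theta_a}c_a(y_a)+\sum_a\theta_a\pi_a\xi_a+o(B).$$
Hence $\mathbb E\,C(X)\le B\le(e^{\upsilon\lambda^2/4}+o(1))\,C^*$. $\square$

### 3.2 Upper bounds for balanced demands

Nash equilibria satisfy stronger bounds when no O/D pair has a vanishing share of the demand.

**Theorem 3.2.** *Let $\mathcal N$ be a tame network with growth rate $\lambda$, and let $\upsilon>0$.*

- *a) If $\lambda<\infty$, then $\bar\rho^{\,bal}_{mix}(\mathcal N,\upsilon)\le\exp(\upsilon\lambda^2/8)$.*
- *b) If $\log\tau_a(x)=o(x)$ for all arcs, then $\bar\rho^{\,bal}_{at}(\mathcal N,\upsilon)=1$.*

The proof in Appendix A.4 uses Lemma 3.1b. Independence limits the effect of the fluctuations on each arc, and the Nash condition holds for every used path separately.

### 3.3 Lower bounds

Let $\mathcal L_n(\tau)$ be the network with one O/D pair and $n\ge2$ parallel arcs with cost function $\tau$. For a tame $\tau$, we write $\beta,\lambda,\alpha$ for the limits defined in Section 2.3.

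**Theorem 3.3.** *Let $\tau$ satisfy (G2), and let $\upsilon>0$.*

*a) Put $\bar\lambda:=\limsup_{x\to\infty}\log\tau(x)/\sqrt x\in[0,\infty]$. Whether or not $\tau$ is tame,*
$$\bar\rho_{mix}(\mathcal L_n(\tau),\upsilon)\ge\exp\big((1-\tfrac1n)\,\upsilon\bar\lambda^2/8\big).$$

*b) If $\tau$ is tame and $\lambda<\infty$, then*
$$\bar\rho_{ce}(\mathcal L_n(\tau),\upsilon)\ge(1-\tfrac1n)\exp\big((1-\tfrac2n)\,\upsilon\lambda^2/4\big).$$

*c) If $\tau$ is tame and $\lambda>0$, then there is a network $\mathcal N$ with eight arcs, three O/D pairs, and the cost functions $\tau(x)$ and $\tau(x^{2/3})$, such that*
$$\bar\rho_{at}(\mathcal N,\upsilon)\ge\frac{4+\upsilon\lambda}{4+\upsilon\lambda e^{-\lambda/3}}>1.$$
*For $\lambda=\infty$, the fraction is to be read as $\infty$.*

*d) If $\tau$ is tame and $\alpha\in(0,\infty]$, then $\bar\rho_{at}(\mathcal L_2(\tau),\upsilon)\ge\cosh(\alpha\upsilon/2)>1$.*

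The proof is in Appendix A.5. Letting $n\to\infty$ in a) and b) shows that the constants in Theorems 3.1 and 3.2a are best possible, for each tame $\tau$. Parts c) and d) show that Theorem 3.2b needs both balanced demands and subexponential growth. Theorems 3.1 and 3.3a together give the following characterization.

**Corollary 3.1.** *Let $\mathcal C$ be a finite tame family of cost functions, let $\upsilon>0$, and let $\rho$ be one of $\rho_{mix},\rho_{ce},\rho_{cce}$.*

- *a) $\bar\rho(\mathcal N,\upsilon)=1$ for all networks with cost functions from $\mathcal C$ if and only if $\log\tau(x)=o(\sqrt x)$ for all $\tau\in\mathcal C$.*
- *b) $\bar\rho(\mathcal N,\upsilon)<\infty$ for all these networks if and only if $\log\tau(x)=O(\sqrt x)$ for all $\tau\in\mathcal C$.*

### 3.4 Unbounded individual demands

When $\lambda=0$, the individual demands need not be bounded. Let $\hat\tau:=\max_a\tau_a$, define $\hat c$ and $\hat m$ from $\hat\tau$ as above, and put
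$$\delta(t):=\frac{r}{\hat m(r)^2},\qquad\text{where } r=\hat c^{-1}(t).$$
For $\lambda=0$, (2.2) and (T2) show that $\delta$ eventually increases and tends to $\infty$.

**Theorem 3.4.**

- *a) On a tame network with $\lambda=0$, we have $\rho_{cce}(\Gamma)\to1$ whenever $T\to\infty$ and $d_{max}=o(\delta(C^*))$.*
- *b) Let $\tau$ be tame with $\lambda=0$ and $\beta>0$, and let $\eta>0$. Then there are games on $\mathcal L_2(\tau)$ with $T\to\infty$, $d_{max}\le\eta\,\delta(C^*)$ and $\liminf\rho_{mix}(\Gamma)>1$.*

The proof is in Appendix A.6. For $\hat\tau(x)=e^{x^\gamma}$ with $0<\gamma<\frac12$, the critical size $\delta(C^*)$ has order $(\log C^*)^{(1-2\gamma)/\gamma}$. For polynomials of maximum degree $\beta$, it has order $(C^*)^{1/(\beta+1)}$. If all degrees are equal, we recover the condition $d_{max}/T\to0$ of [19]. The counterexample for unequal degrees in [19] has $\beta=3$, $C^*=\Theta(n^2)$ and $d_{max}=\sqrt n$, and so lies exactly at the critical size.

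## 4 Summary

For tame cost functions and bounded individual demands, the worst-case heavy-traffic PoA of correlated and coarse correlated equilibria is exactly $\exp(\upsilon\lambda^2/4)$. The convergence theorem of [19] for polynomials belongs to the case $\lambda=0$. For $\lambda>0$, atomic games can remain inefficient although their non-atomic counterparts become efficient. With balanced demands and $0<\lambda<\infty$, pure, mixed and correlated equilibria have three different worst cases.

We have not determined the exact worst cases for pure and mixed equilibria when $0<\lambda<\infty$ and the demands are unbalanced. Convergence rates for non-polynomial cost functions also remain open.

## A Detailed Proofs

We use two elementary inequalities. For $t\ge1$, $s\ge0$, and a random variable $Z\ge0$ with mean $z$,
$$c_a(ts)\ge t\,c_a(s),\qquad \mathbb E\,c_a(Z)\ge\tau_a(z/2)\,\mathbb E[Z;\,Z\ge z/2]\ge c_a(z/2). \tag{A.1}$$

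### A.1 Proof of Lemma 2.2

**a)** Put $w_a(\ell):=\log c_a^{-1}(e^\ell)$. Then $w_a\to\infty$, and $w_a'(\ell)=1/m_a(c_a^{-1}(e^\ell))\in(0,1]$. The limit of $(\log w_a')'$ exists. It is not positive, since $w_a'\le1$. It is not negative, since $w_a$ would then be bounded. So $w_a'(\ell-t)/w_a'(\ell)\to1$ uniformly for $t\in[0,K]$, for each fixed $K$.

Let $\ell=\log c_a(r)$, and write $c_a(s)=e^{-t}c_a(r)$ with $t\in[0,\infty]$. For $t\le K$,
$$m_a(r)\log\frac sr=\frac{w_a(\ell-t)-w_a(\ell)}{w_a'(\ell)}=-t+o(1).$$
For $t>K$, monotonicity shows that $c_a(s)/c_a(r)$ and $(s/r)^{m_a(r)}$ both lie in $[0,e^{-K}+o(1)]$. Since $K$ is arbitrary, a) follows.

**b)** The claim is trivial if $\beta_a=0$. Otherwise, taking logarithms in the hypotheses gives $\beta_b\ge\beta_a$. By (2.2), this proves the claim if $\beta_a<\infty$.

Let $\beta_a=\beta_b=\infty$, and put $u_a(t):=\log\tau_a^{-1}(e^t)$ for large $t$. Then $u_a'(\log\tau_a(r))=1/(m_a(r)-1)$. Define $u_b$ in the same way. The function $u_b'$ is positive and tends to $0$, so it eventually decreases.

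Put $\ell:=\log\tau_a(r)$ and $\ell':=\log\tau_b(s)$, and choose a constant $K$ with $\ell'\ge\ell-K$. Then $u_b(\ell-K)\le\log s\le u_a(\ell)+O(1)$. So the definable function $u_b(t-K)/u_a(t)$ has a limit of at most $1$. By (2.1),
$$u_b'(\ell')\le u_b'(\ell-K)\le(1+o(1))\,u_a'(\ell).$$
Hence $m_b(s)-1\ge(1-o(1))(m_a(r)-1)$.

**c)** The ratio $m_a(r)/\log c_a(r)$ equals $(\log\log c_a(r))'/(\log r)'$. By (2.1), its limit is that of $\log\log c_a(r)/\log r$. This is at most $\frac12$, since $\log c_a(r)=O(\sqrt r)$. $\square$

### A.2 Proof of Lemma 3.1

It suffices to show that every subsequence has a further subsequence on which the claim holds. We may thus assume that all sign patterns and index sets below are constant, and that each of the finitely many non-negative quantities and ratios considered has a limit in $[0,\infty]$. In part b), we put $\theta_a:=0$. Let
$$\phi_a:=(1+\theta_a)\pi_a\xi_a-e^{\theta_a}c_a(y_a),\qquad D:=\{a:y_a<\xi_a\},\qquad U:=\{a:y_a>\xi_a\}.$$
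We have to bound $\sum_a\phi_a$.

**Step I: Bounds for single arcs.** By (P1) and $\pi_a\xi_a\le B$,
$$\pi_a\xi_a\le c_a(\xi_a)+o(B)\qquad\text{for all } a. \tag{A.2}$$
For $a\notin D$, put $\psi_a:=c_a(y_a)-c_a(\xi_a)\in[0,B]$. Since $e^{\theta_a}\ge1+\theta_a$, (A.2) gives $\phi_a\le-\psi_a+o(B)$.

For $a\in D$, put $\psi_a:=\max\{\phi_a,0\}$. We claim that
$$\psi_a\le(1+\theta_a)\pi_a\xi_a\qquad\text{and}\qquad\psi_a\le\mu_a\pi_a(\xi_a-y_a)+o(B). \tag{A.3}$$
The first inequality is clear. For the second, note that $\pi_a\xi_a\le B(\xi_a/r_a)^{\mu_a}+o(B)$. This is trivial if $\xi_a\ge r_a$, and follows from (A.2) and Lemma 2.2a otherwise. As $C(y)\le B$, we have $y_a\le r_a$. So Lemma 2.2a gives
$$c_a(y_a)=B(y_a/r_a)^{\mu_a}+o(B)\ge(y_a/\xi_a)^{\mu_a}\pi_a\xi_a-o(B).$$
With $t:=\mu_a(1-y_a/\xi_a)$, it remains to check that
$$1+\theta_a-e^{\theta_a}(1-t/\mu_a)^{\mu_a}\le t+o(1).$$
For $\theta_a=0$, this is Bernoulli's inequality. For $t\ge1+\theta_a$, it is trivial. In the remaining case, $t$ is bounded and $\mu_a\to\infty$. The left side is then $1+\theta_a-e^{\theta_a-t}+o(1)\le t+o(1)$. This proves (A.3).

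Altogether,
$$\sum_a\phi_a\le\sum_{a\in D}\psi_a-\sum_{b\in U}\psi_b+o(B). \tag{A.4}$$

**Step II: Decomposition into circuits.** Let $W$ be the linear space of all $(h,v,z)\in\mathbb R^{\mathcal P}\times\mathbb R^A\times\mathbb R^A$ with
$$\sum_{p\in\mathcal P_k}h_p=0\quad(k\in\mathcal K),\qquad z_a=v_a+\sum_{p\ni a}h_p\quad(a\in A).$$
It does not depend on the demands. A *circuit* is a non-zero vector of $W$ with inclusion-minimal support. Up to scaling, there are finitely many circuits. So the non-zero entries of a circuit have the same absolute value up to a constant factor.

By [13], every vector of $W$ is a sum of at most $\dim W$ circuits that *conform* to it. This means that each non-zero entry of a summand has the same sign as the corresponding entry of the sum. We decompose in this way the vector $(f'-f,\ x-\xi,\ y-\xi)\in W$, where $f'$ is the flow with load $y$.

Put $q_a:=\psi_a/|y_a-\xi_a|$ for $a\in D\cup U$. For each circuit $(h,v,z)$ of the decomposition, put
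$$H:=\sum_{a\in D}q_a|z_a|-\sum_{b\in U}q_bz_b,\qquad g:=-\pi\cdot z=\sum_{a\in D}\pi_a|z_a|-\sum_{b\in U}\pi_bz_b.$$
Conformity gives $q_a|z_a|\le\psi_a=O(B)$. Moreover,
$$\sum_a\phi_a\le\sum_{\text{circuits}}H+o(B),\qquad\sum_{\text{circuits}}\max\{g,0\}\le\Delta. \tag{A.5}$$
The first inequality restates (A.4). For the second, let $(\bar h,\bar v,\bar z)$ be the sum of the circuits with $g>0$. By conformity, $f+\bar h$ is a non-atomic flow and $\bar v\ge x-\xi$. Its load $w=x+\bar z-\bar v$ thus satisfies $w\le\xi+\bar z$. Hence $-\pi\cdot\bar z\le\pi\cdot(\xi-w)\le\Delta$.

**Step III: One multiplier for each circuit.** Fix a circuit, and let $D_1$ be the set of arcs $a\in D$ with $q_a|z_a|=\Omega(B)$. If $D_1$ is empty, then $H\le o(B)$.

Otherwise, (A.3) shows that $\pi_a\xi_a=\Theta(B)$ for all $a\in D_1$. Choose $a\in D_1$ that maximizes $q_a/\pi_a$, and let $\mu$ be this maximum. Since $\psi_a=\Omega(B)$ and $\mu\pi_a|z_a|=\Theta(B)$, we obtain with (A.3) that
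$$\mu\le(1+o(1))\,\mu_a,\qquad\mu|z_a|=\Theta(\xi_a). \tag{A.6}$$
We claim that
$$H\le\mu g+o(B). \tag{A.7}$$
By the choice of $\mu$, every $a'\in D$ satisfies $q_{a'}|z_{a'}|\le\mu\pi_{a'}|z_{a'}|+o(B)$. So it suffices to show for every $b\in U$ with $z_b>0$ that
$$\mu\pi_bz_b\le q_bz_b+o(B). \tag{A.8}$$
Recall that $z_b=\Theta(|z_a|)$. If $\pi_b=o(\pi_a)$, then the left side of (A.8) is $o(B)$, and we are done. So let $\pi_b=\Omega(\pi_a)$. By (P2), $\pi_a=\Omega(B/r_a)$, and hence
$$\pi_b=\Omega(B/r_a)=\Omega(\tau_a(r_a)). \tag{A.9}$$

*Case 1: $\xi_b\to\infty$.* By the mean value theorem, $q_b=c_b'(s)=m_b(s)\tau_b(s)$ for some $s\in[\xi_b,y_b]$. By (P1) and (A.9),
$$\tau_b(s)\ge(1-o(1))\,\pi_b=\Omega(\tau_a(r_a)).$$
Since $s\tau_b(s)\le c_b(y_b)\le B=r_a\tau_a(r_a)$, this also gives $s=O(r_a)$. Lemma 2.2b now yields $m_b(s)\ge(1-o(1))\mu_a$. Thus $q_b\ge(1-o(1))\mu\pi_b$.

*Case 2: $\xi_b=O(1)$.* Then $\pi_b=O(1)$, so $\tau_a$ is bounded by (A.9). Hence $\mu_a\to1$ and $\mu\le1+o(1)$. By (A.2), $\xi_a\to\infty$. So (A.6) gives $|z_a|\to\infty$, and then $y_b\ge z_b\to\infty$. It follows that $q_b=(1+o(1))\tau_b(y_b)$. As $\pi_b$ is bounded and at most $\sup\tau_b$, we have $\tau_b(y_b)\ge(1-o(1))\pi_b$. Again, $q_b\ge(1-o(1))\mu\pi_b$.

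In both cases, (A.8) follows because $q_bz_b\le B$. This proves (A.7).

**Step IV: Conclusion.** Part a) follows from (A.5)–(A.7).

For part b), it suffices to show that $\mu g\le o(B)$ for each circuit with $D_1\ne\emptyset$. Since $\xi=x$, conformity gives $v=0$. Therefore
$$g=-\sum_ph_p\pi_p\le\sum_k\ \sum_{p\in\mathcal P_k:\,h_p<0}|h_p|\Big(\pi_p-\min_{p'\in\mathcal P_k}\pi_{p'}\Big).$$
Let $a$ be the arc chosen in Step III. By (A.2), $c_a(\xi_a)=\Omega(B)$, so $\xi_a=\Omega(r_a)$ by (A.1). Since $\alpha_a=0$, we have $\mu_a=o(r_a)$. Hence (A.6) gives $|z_a|\to\infty$.

Every path with $h_p<0$ thus satisfies $f_p\ge|h_p|=\Theta(|z_a|)\to\infty$. By assumption, its bracket in the sum above is $o(B/T)$. Finally, $\mu|h_p|=O(\xi_a)=O(T)$ by (A.6). So $\mu g\le o(B)$. $\square$

### A.3 Proofs of Lemma 3.2 and Lemma 3.3

**Proof of Lemma 3.2.** Put $Y_a:=X_a+\upsilon>0$. Since $\tau_a$ is non-decreasing, $Y_a$ and $\tau_a(Y_a)$ have non-negative covariance. So $\xi_a\ge\mathbb EY_a\ge x_a$. Also, $B=\mathbb E\,C(Y)\ge\mathbb E\,C(X)\ge C^*\to\infty$. Lemma 2.1 gives $\Delta\le B-\mathbb E\,C(X)$, which is (3.2).

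We check (P1) and drop the index $a$. Clearly, $\pi\le\sup\tau$. For every $s>0$,
$$\xi\pi=\mathbb E[Y\tau(Y)]\ge s\,\mathbb E[\tau(Y);\,Y>s]\ge s(\pi-\tau(s)).$$
Taking $s=2\xi$ gives $\pi\le2\tau(2\xi)$. So $\pi$ is bounded if $\xi$ is.

Now let $\xi\to\infty$. If $\tau$ is bounded, then $\pi\le\sup\tau=(1+o(1))\tau(\xi)$. Suppose that $\tau$ is unbounded. The derivative of $1/\tau$ is non-positive and eventually monotone, and it tends to $0$. So $1/\tau$ is convex on some $[s_1,\infty)$, and
$$\frac1{\tau(s)}\ge\frac1{\tau(\xi)}-\frac{\tau'(\xi)}{\tau(\xi)^2}(s-\xi) \tag{A.10}$$
holds for $s\ge s_1$.

For $0<s<s_1$, the left side of (A.10) is at least $1/\tau(s_1)$, and the right side is at most $m(\xi)/\tau(\xi)$. The latter tends to $0$. Indeed, either $m$ is bounded, or $m(\xi)=O(\sqrt\xi)$ and $\tau(\xi)\ge\xi$ eventually. So (A.10) eventually holds for all $s>0$.

We multiply (A.10) by $\tau(s)$, put $s=Y$ and take expectations. Since $\mathbb E[(Y-\xi)\tau(Y)]=0$, we get $\pi\le\tau(\xi)$.

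To check (P2), let $\pi_a\xi_a=\Omega(B)$. Taking $w=x$ in the definition of $\Delta$ gives $\pi_a(\xi_a-x_a)\le\Delta=o(B)$. So $\xi_a=(1+o(1))x_a$. By (A.1), $c_a(x_a/2)\le B$, and hence $x_a\le2r_a$. $\square$

**Proof of Lemma 3.3.** Put $M:=\frac12\log B$. By (3.2), it suffices to show that, uniformly in $s\ge0$,
$$M\,[c_a(s+\upsilon)-c_a(s)]\le(\theta_a+o(1))\,c_a(s+\upsilon)+o(B). \tag{A.11}$$
If $c_a(s+\upsilon)\le B/M^2$, the left side is $o(B)$.

The remaining values of $s$ tend to $\infty$ uniformly, and they satisfy $M\le(\frac12+o(1))\log c_a(s+\upsilon)$. By (2.2),
$$u:=\log\frac{c_a(s+\upsilon)}{c_a(s)}=\frac{\upsilon\lambda_a/2+o(1)}{\sqrt s},\qquad\log c_a(s+\upsilon)=(\lambda_a+o(1))\sqrt s.$$
So $Mu\le\theta_a+o(1)$. Now (A.11) follows from $1-e^{-u}\le u$. $\square$

### A.4 Proof of Theorem 3.2

Consider games with $T\to\infty$, $d_{max}\le\upsilon$ and $d_k\ge\zeta T$ for all $k$. Let $X$ be the load of a mixed NE in a), and of a pure NE in b). Put $\gamma:=\exp(\upsilon\lambda^2/8)$ in a), and $\gamma:=1$ in b). In both cases all $\alpha_a=0$, so
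$$\tau_a(s+\upsilon)/\tau_a(s)\to1\qquad(s\to\infty). \tag{A.12}$$

Let $f$ be the expected flow, $\xi:=x=\mathbb EX$, and $\pi_a:=\mathbb E\,\tau_a(X_a+\upsilon)/\gamma$. Lemma 2.1 gives $\mathbb E\,C(X)\le\gamma B$. It thus suffices to prove $B\le C^*+o(B)$, and we may assume that $B\ge C^*$. We verify the hypotheses of Lemma 3.1b.

*Condition (P2).* By (A.1), $c_a(x_a/2)\le\gamma B$, and so $x_a\le2\gamma r_a$.

*Condition (P1).* Clearly, $\pi_a\le\sup\tau_a$. In b), the rest follows from $X=x$ and (A.12).

In a), $X_a$ is a sum of independent random variables $Z$ with values in $[0,\upsilon]$. For $\kappa\ge0$, convexity gives $\mathbb Ee^{\kappa Z}\le1+(e^{\kappa\upsilon}-1)\,\mathbb EZ/\upsilon$. Hence
$$\mathbb E\,e^{\kappa(X_a-x_a)}\le\exp\Big(\frac{x_a}\upsilon\big(e^{\kappa\upsilon}-1-\kappa\upsilon\big)\Big). \tag{A.13}$$
Since $\tau_a(s)=O(e^s)$, the case $\kappa=1$ shows that $\pi_a$ is bounded if $x_a$ is.

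Let $x_a\to\infty$. We may assume that $\tau_a$ is unbounded, as the claim otherwise follows from $\pi_a\le\sup\tau_a$. The function $\tau_a'/\tau_a$ eventually decreases to $0$, so $\log\tau_a$ is concave on some $[s_1,\infty)$. With $\kappa:=\tau_a'(x_a)/\tau_a(x_a)$, this gives
$$\tau_a(s)\le\tau_a(s_1)+\tau_a(x_a)\,e^{\kappa(s-x_a)}\qquad\text{for all }s\ge0.$$
By (2.2), $\kappa\to0$ and $x_a\kappa^2\to\lambda_a^2/4$. So (A.13) yields
$$\gamma\pi_a\le\tau_a(s_1)+\tau_a(x_a)\exp\big(\upsilon\lambda_a^2/8+o(1)\big)\le(\gamma+o(1))\,\tau_a(x_a).$$

*The condition on paths.* Let $p\in\mathcal P_k$ with $f_p\to\infty$. For $a\in p$, the load $X_a$ has mean $x_a\to\infty$ and variance at most $\upsilon x_a$. So $X_a\to\infty$ in probability.

By (A.12), for each $\eta>0$ there is an $s_\eta$ with
$$\mathbb E\,\tau_a(X_a+\upsilon)\le(1+\eta)\,\mathbb E\,\tau_a(X_a)+\tau_a(s_\eta+\upsilon)\,\mathbb P(X_a<s_\eta).$$
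Since $\mathbb E\,\tau_a(X_a)$ is bounded away from $0$, it follows that $\gamma\pi_p\le(1+o(1))\sum_{a\in p}\mathbb E\,\tau_a(X_a)$.

Some agent uses $p$ with positive probability, so $p$ is a best response for this agent. Choosing $p$ costs it at least $\sum_{a\in p}\mathbb E\,\tau_a(X_a)$ per unit, and choosing $p'\in\mathcal P_k$ costs it at most $\gamma\pi_{p'}$. Hence $\pi_p\le(1+o(1))\min_{p'}\pi_{p'}$. Finally, $\min_{p'}\pi_{p'}\le B/d_k\le B/(\zeta T)$, so the error is $o(B/T)$.

Lemma 3.1b, applied to a non-atomic optimum, completes the proof. $\square$

### A.5 Proof of Theorem 3.3

**a)** Take $nN$ agents of demand $\upsilon$ who choose their arcs independently and uniformly. By symmetry, this is a mixed NE. Put $F(j):=c(\upsilon j)$, and let $S_N$ be binomial with parameters $nN$ and $1/n$. The equilibrium costs $n\,\mathbb EF(S_N)$, while $C_{at}^*\le nF(N)$.

Suppose that $\bar\rho_{mix}<R<\infty$. Then $R>1$, and
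$$\mathbb EF(S_N)\le R\,F(N)\qquad\text{for all large }N. \tag{A.14}$$
Put $\nu:=1-1/n$, and fix $b>0$ with $e^{\nu b^2/8}>R$. We show that $F(j)=O(e^{b\sqrt j})$. This gives $\sqrt\upsilon\,\bar\lambda\le b$ for all such $b$. Hence $e^{\nu\upsilon\bar\lambda^2/8}\le R$, which proves a).

By the central limit theorem, $\sqrt{S_N}-\sqrt N$ converges in distribution to a centered normal variable $Z$ of variance $\nu/4$. As $\mathbb Ee^{bZ}>R$, there is a $K>0$ with $\mathbb E[e^{bZ};Z\le K]>R$. Let $E_N$ be the event $\sqrt{S_N}\le\sqrt N+K$. Choose $N_0$ such that all $N>N_0$ satisfy (A.14) and $\mathbb E[e^{b\sqrt{S_N}};E_N]>Re^{b\sqrt N}$.

Since $R>1$, the function $Q(j):=e^{b\sqrt j}-e^{b\sqrt{N_0}}$ then satisfies
$$\mathbb E[Q(S_N);E_N]>R\,Q(N)\qquad(N>N_0).$$

Let $N_1>N_0$. Let $q>0$ be the minimum of $F(j)/Q(j)$ over the integers $j>N_0$ with $\sqrt j\le\sqrt{N_1}+K$, and let $N$ attain it. As $Q(j)\le0$ for $j\le N_0$, we have $F(j)\ge qQ(j)$ whenever $\sqrt j\le\sqrt{N_1}+K$. If $N\le N_1$, then
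$$\mathbb EF(S_N)\ge q\,\mathbb E[Q(S_N);E_N]>qR\,Q(N)=R\,F(N),$$
which contradicts (A.14). So $N>N_1$, and
$$F(N_1)\le F(N)=q\,Q(N)\le\frac{F(N_0+1)}{Q(N_0+1)}\,e^{bK}e^{b\sqrt{N_1}}.$$
This is the required bound.

**b)** We may assume that $n\ge3$ and $\lambda>0$. Fix $0<b<(1-\frac2n)\lambda\sqrt\upsilon/2$. Take $nN$ agents of demand $\upsilon$, and put $j:=\lfloor b\sqrt N\rfloor$.

Choose one arc uniformly at random. Then assign the agents uniformly at random, so that this arc gets $N_L:=N-(n-1)j$ agents and every other arc gets $N_H:=N+j$. Write $\tau_H:=\tau(\upsilon N_H)$ and $\tau_H^+:=\tau(\upsilon N_H+\upsilon)$, and define $\tau_L,\tau_L^+$ likewise.

Consider an agent who is assigned to one arc and thinks of moving to a given other arc. Summing over the position of the chosen arc shows that the move does not pay if
$$(n-1)N_H\tau_H+N_L\tau_L\le(n-2)N_H\tau_H^++N_H\tau_L^++N_L\tau_H^+.$$
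Since $N_H\tau_L^+\ge N_L\tau_L$, $\tau_H^+\ge\tau_H$ and $N_H-N_L=nj$, it suffices that
$$nj\le(n-2)N_H\,(\tau_H^+/\tau_H-1).$$
By (2.2), $\tau_H^+/\tau_H-1=(\lambda\sqrt\upsilon/2+o(1))/\sqrt N$. So we have a correlated equilibrium for large $N$.

Its cost is at least $(n-1)\upsilon N\tau_H$, while $C^*_{at}\le n\upsilon N\tau(\upsilon N)$. By (2.2), $\tau_H/\tau(\upsilon N)\to\exp(b\lambda\sqrt\upsilon/2)$. Letting $b$ tend to its upper bound proves b).

**c)** The network has the vertices $o,u_1,u_2,v_1,v_2,t$. The four *outer* arcs $(o,u_i)$ and $(v_j,t)$ have cost $\tau$. The four *inner* arcs $(u_i,v_j)$ have cost $\sigma(x):=\tau(x^{2/3})$. The O/D pairs are $(o,t)$, $(u_1,v_1)$ and $(u_2,v_2)$, and the last two have one path each. The network is tame and has growth rate $\lambda$.

Fix $0<K<\upsilon\lambda/2$, and let $s:=\upsilon N$ with $N\to\infty$. Define $s'$ by $\tau(s')=K\tau(s)/\sqrt s$. Then $s'\to\infty$, and $s'<s$ eventually. By (2.2),
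$$\log(\sqrt s/K)=\int_{s'}^s\frac{\tau'}\tau=\Omega\Big(\frac{s-s'}{\sqrt s}\Big),$$
so $s'=(1-o(1))s$. Put $L:=(s')^{3/2}$. For large $N$, (2.2) also gives
$$\tau(s+\upsilon)-\tau(s)\ge K\tau(s)/\sqrt s=\sigma(L). \tag{A.15}$$

The pair $(o,t)$ gets $2N$ agents of demand $\upsilon$. Each pair $(u_i,v_i)$ gets the total demand $L-s$, divided among agents of demand at most $\upsilon$.

Send $N$ agents along $o\,u_1v_1t$ and $N$ along $o\,u_2v_2t$. Each of them pays $2\tau(s)+\sigma(L)$ per unit. Every other path contains an outer arc that the agent does not yet use, and so costs at least $\tau(s)+\tau(s+\upsilon)$. By (A.15), this is a pure NE. Its total cost is
$$4s\tau(s)+2L\sigma(L)=(4+2K+o(1))\,s\tau(s).$$

Using the paths $o\,u_1v_2t$ and $o\,u_2v_1t$ instead gives the total cost
$$4s\tau(s)+2s\sigma(s)+2(L-s)\sigma(L-s).$$
Here, $\sigma(s)\le\sigma(L)=o(\tau(s))$. Moreover, $L^{2/3}-(L-s)^{2/3}=(\frac23+o(1))\sqrt s$, so (2.2) gives $\sigma(L-s)/\sigma(L)\to e^{-\lambda/3}$. Therefore
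$$\bar\rho_{at}\ge\frac{4+2K}{4+2Ke^{-\lambda/3}}.$$
Letting $K\to\upsilon\lambda/2$ proves c), also for $\lambda=\infty$.

**d)** Put $N$ agents of demand $\upsilon$ on the first arc, and $2(N-1)$ agents of demand $\upsilon/2$ on the second. No agent can reach a smaller load by moving, so this is a pure NE. Exchanging a large and a small agent gives both arcs the load $s=(N-\frac12)\upsilon$. By (2.2),
$$\rho_{at}\ge\frac{c(s+\upsilon/2)+c(s-\upsilon/2)}{2c(s)}\to\cosh(\alpha\upsilon/2).\qquad\square$$

### A.6 Proof of Theorem 3.4

**a)** Use the price system (3.1) with $\upsilon:=d_{max}$. Put $r:=\hat c^{-1}(B)$ and $M:=\hat m(r)$. Since $B\ge C^*$ and $\delta$ eventually increases, $\upsilon=o(r/M^2)$.

We have $c_a\le\hat c$, and hence $\hat c^{-1}\le c_a^{-1}$. Applying (2.1) to $\log c_a$ and $\log\hat c$ gives $m_a(s)=O(\hat m(s))$. Applying it to $\log\hat c^{-1}$ and $\log c_a^{-1}$ gives $\mu_a=O(M)$.

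On some $[s_1,\infty)$, the function $\hat m$ is increasing or bounded, and $\hat m(s)/s$ decreases. Therefore
$$c_a'(s)=m_a(s)\tau_a(s)=\begin{cases}O(M/r)\cdot B&\text{if }s_1\le s\le r,\\ O(M/r)\cdot c_a(s)&\text{if }s\ge r.\end{cases}$$
It follows for all $s\ge0$ that
$$c_a(s+\upsilon)-c_a(s)\le c_a(s_1)+O(\upsilon M/r)\,\big(B+c_a(s+\upsilon)\big).$$
By (3.2), $\Delta=O(1)+O(\upsilon MB/r)$. This is $o(B/M)$, since $M=o(\sqrt r)$ and $r=O(B)$. So the system is admissible by Lemma 3.2. Lemma 3.1a with all $\theta_a=0$ now gives $\mathbb E\,C(X)\le B\le C^*+o(B)$.

**b)** Let $x\to\infty$ and $N:=\lceil m(x)^2/\eta\rceil$, and take $2N$ agents of demand $x/N$. In every flow some arc has load at least $x$, so $C^*\ge c(x)$. Hence $d_{max}\le\eta x/m(x)^2\le\eta\,\delta(C^*)$ for large $x$.

Let $S$ be binomial with parameters $2N$ and $\frac12$. The uniform mixed NE gives
$$\rho_{mix}\ge\mathbb E\,c(xS/N)/c(x).$$

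If $\beta<\infty$, then $N$ is bounded, and $c(xt)/c(x)\to t^{1+\beta}$ for each $t\ge0$ by (2.2). Since $t^{1+\beta}$ is strictly convex and $\mathbb E[S/N]=1$, we get $\liminf\rho_{mix}>1$.

If $\beta=\infty$, then $m$ eventually increases. So $c(xt)/c(x)\ge t^{m(x)}$ for all $t\ge\frac12$ and large $x$. By the central limit theorem, $m(x)\log(S/N)$ converges in distribution to a centered normal variable of variance $\eta/2$. Fatou's lemma gives $\liminf\rho_{mix}\ge e^{\eta/4}>1$. $\square$
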